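# Randomly missing pixels and the limits of consistent spectral estimation on the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stationary Gaussian field on the sphere, with power spectrum of order $\ell^{-\alpha}$ for a known $\alpha>2$, is sampled on $N$ pixels, each observed independently with probability $p$. The noise variances are known and at most of the order of the band power. We determine, up to logarithmic factors, when the needlet band power can be estimated consistently from such a map. On every pixelization, even without noise, it is necessary that $Np^{\theta}\to\infty$, where $\theta=\min_{k\ge2}\{k+(\alpha-2k)_+\}$. On sufficiently fine iso-latitude pixelizations this condition is also sufficient. It is sufficient on all pixelizations if and only if $\alpha\le5$: we compute the exponent of randomly jittered pixelizations, and it exceeds $\theta$ for every $\alpha>5$.

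## 1. Introduction

Maps of spherical random fields are seldom complete. Faÿ and Guilloux [4] proved that the power in a high-frequency band can nevertheless be estimated consistently from needlet coefficients, under a mask and heteroscedastic noise. They keep a coefficient only if the missing pixels carry a vanishing share of the energy of its needlet, and their Theorem 2 requires more than $\sqrt N$ such coefficients. Like the results of [2, 5], theirs are designed for masks that leave whole patches intact.

We ask how far consistency extends, for any estimator, when pixels are missing at random. For $\alpha<4$, about $\sqrt N$ scattered *pixels* mark the threshold. For steeper spectra more are needed, because low frequencies leak into the band. For $\alpha>5$ the answer also depends on the pixelization, which plays no role in the conditions of [4].

That random sampling gives access to frequencies above the mean sampling rate is classical [16, 12]. Estimators for scattered data have been developed on the sphere [19] and in Euclidean space [6]. We know of no lower bound or sharp threshold in that literature for a band whose frequency grows with the sample size.

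Several of our tools have precedents. Divided differences along curves are used in [11]. Close pairs drive variance estimation under random design [17, 1], and our combination of close points with a coarse polynomial fit is akin to the two-scale approach of [3]. The effect of collinearity on interpolation at clustered nodes, and the use of products of elementary factors to bound it, appear in [9, 10].

Section 2 describes the model and Section 3 states the results. Section 4 tabulates the thresholds and Section 5 concludes. All proofs are in Section 6.

## 2. Model and settings

### 2.1. Gaussian stationary spherical fields

Let $X$ be a centered stationary Gaussian field on the unit sphere $\mathbb S$, with geodesic distance $d$ and power spectrum $(C_\ell)$. The index $\alpha>2$ is known.

**Assumption 1.** *For some $c_1>0$ and all $\ell\ge0$, $\;c_1^{-1}\le(1+\ell)^\alpha C_\ell\le c_1$.*

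We call the spectrum *regular* if $C_\ell=(1+\ell)^{-\alpha}g(\ell)$, where $1/2\le g\le2$ and $u^ig^{(i)}(u)$ is bounded for each $i$. Regular spectra satisfy Assumption 2 of [4] for every $M$.

Let $P_\ell$ be the Legendre polynomial with $P_\ell(1)=1$, and $Z_\ell=\frac{2\ell+1}{4\pi}P_\ell$.

**Proposition 1** ([14]). *If $\phi$ is smooth with compact support in $(0,\infty)$, then for all $M$ and $L\ge1$*
$$\Big|\sum_\ell\phi(\ell/L)Z_\ell(\xi\cdot\xi')\Big|\le cL^2\,(1+Ld(\xi,\xi'))^{-M},$$
*where $c$ depends only on $M$, the support, and bounds on finitely many derivatives of $\phi$.*

### 2.2. Sampling on the sphere

As in [4], a *pixelization of order $4L$* consists of points $\xi_1,\dots,\xi_N$ and weights $\lambda_k\asymp L^{-2}$ that integrate exactly all spherical polynomials of degree at most $4L$. The points are $c_0^{-1}/L$-separated, and every point of $\mathbb S$ is within $c_0/L$ of one of them. The constants do not depend on $L$, so $N\asymp L^2$. Such weights exist on any separated set whose covering radius is a small enough multiple of $1/L$ [13, 14].

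Two families will be singled out.

- A pixelization is *iso-latitude* if every pixel of latitude in $[-1/2,1/2]$ (in radians) lies on a circle of latitude along which the pixels are equally spaced, with arc-length step at most $\pi/(2L)$. HEALPix [7] has this structure when $N_{\rm side}\ge L$.
- A pixelization is *jittered* if, for a small fixed $\delta>0$ and a maximal $4\delta/L$-separated set of *nominal positions* $\xi_k^0$, the $\xi_k$ are independent and uniform on the caps of radius $\delta/L$ around the $\xi^0_k$.

### 2.3. Observation model

At scale $j$ we have a frequency $L_j\asymp\mathcal B^j$, with $\mathcal B>1$, and a pixelization of order $4L_j$ with $N_j$ points. The field $X_j$ is obtained by multiplying the component of degree $\ell$ of $X$ by a number in $[-1,1]$, equal to $1$ for $\ell\le L_j$ and to $0$ for $\ell>2L_j$. The data are
$$Y_{j,k}=W_{j,k}\,[X_j(\xi_{j,k})+\sigma_{j,k}U_{j,k}],\qquad1\le k\le N_j.$$
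The $U_{j,k}$ are standard Gaussian and the $W_{j,k}$ are Bernoulli with parameter $p_j$. These variables, the field and the pixel positions are independent. The positions, the mask and the deterministic levels $\sigma_{j,k}$ are known. We put
$$r_j=L_j^{\alpha-2}\max_k\sigma_{j,k}^2 .$$

## 3. Estimation results

### 3.1. Parameters and estimators

Let $\mathbf b\not\equiv0$ be a continuous function on $\mathbb R$ with compact support in $(0,1]$. Up to a dilation, this covers the windows of [4]. The band power is
$$C^{(j)}=\frac1{4\pi}\sum_\ell(2\ell+1)\,\mathbf b(\ell/L_j)^2\,C_\ell\asymp L_j^{2-\alpha},$$
so $r_j$ is a noise-to-signal ratio. An estimator $\widehat C^{(j)}$ is any function, possibly randomized, of the data at scale $j$. A sequence of estimators is *consistent* if
$$\mathcal E_j=\mathbf E\big(\widehat C^{(j)}/C^{(j)}-1\big)^2\to0 .$$
The expectation includes the mask and the jitter, if there is one.

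We say that estimation is *possible* if one sequence of estimators is consistent for every spectrum satisfying Assumption 1. We say that it is *impossible* if every sequence is inconsistent for some regular spectrum, which does not vary with $j$.

### 3.2. Thresholds for consistency

Define
$$\theta(\alpha)=\min_{k\in\{2,3,\dots\}}\{k+(\alpha-2k)_+\}.$$
This function equals $2$ on $(2,4]$. For each $k\ge2$, it rises from $k$ to $k+1$ on $[2k,2k+1]$ and is constant on $[2k+1,2k+2]$.

**Theorem 1.**

*i) For any pixelizations and any noise levels, including zero, estimation is impossible if $\liminf N_jp_j^{\theta(\alpha)}<\infty$. When $\alpha\in\{5,7,\dots\}$, multiply $N_jp_j^{\theta(\alpha)}$ by $\log N_j$ in this condition.*

*ii) For iso-latitude pixelizations with $r_j=O(1)$, estimation is possible if $N_jp_j^{\theta(\alpha)}\to\infty$. When $\alpha\in\{4,6,\dots\}$, divide $N_jp_j^{\theta(\alpha)}$ by $\log^2N_j$ in this condition.*

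Thus no pixelization has a better exponent than the iso-latitude ones. For these, when $\alpha$ is not an integer, the condition is necessary and sufficient. The next result needs no geometric structure and allows large noise.

**Theorem 2.** *For any pixelizations, estimation is possible if*
$$\frac{N_jp_j^2}{(1+r_j)^2}\to\infty\qquad\text{and}\qquad N_jp_j^{\alpha-2}\to\infty,\tag{1}$$
*provided, when $\alpha=4$, that also $N_jp_j^2/\log^2N_j\to\infty$. Conversely, if $\alpha<5$ and $\max_k\sigma_{j,k}=O(\min_k\sigma_{j,k})$, estimation is impossible whenever (1) fails.*

The first condition in (1) is the counterpart of Condition i) in [4, Theorem 2]. The number of close pairs of observed pixels replaces the number of kept coefficients.

Now define
$$\theta^*(\alpha)=\begin{cases}2,&2<\alpha\le4,\\ \alpha-2,&4\le\alpha\le16/3,\\ 2+\alpha/4,&16/3\le\alpha\le6,\\ \alpha-5/2,&\alpha\ge6.\end{cases}$$

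**Theorem 3.** *Let the pixelizations be jittered.*

*i) For any noise levels, estimation is impossible if $\liminf N_jp_j^{\theta^*(\alpha)}(\log N_j)^{2\alpha}<\infty$. It is then also impossible for almost every fixed realization of the pixel positions.*

*ii) If $r_j=O(1)$, estimation is possible if $N_jp_j^{\theta^*(\alpha)}/\log^2N_j\to\infty$.*

We have $\theta=\theta^*=\max(2,\alpha-2)$ for $\alpha\le5$, and $\theta<\theta^*$ for $\alpha>5$. Hence **all pixelizations have the same critical exponent if and only if $\alpha\le5$**. Moreover, for $\alpha\le16/3$ the exponent in Theorem 2 cannot be improved in a statement valid for all pixelizations.

**Remark.** The exponents can be read informally as follows. There are about $Np^k$ groups of $k$ nearby observed pixels on a common circle of latitude. After a local trend has been removed, their difference of order $k-1$ has variance $p^{-(\alpha-2k)_+/2}$ in units of $C^{(j)}$. Dividing the number of groups by the square of this variance gives $\theta$. Jittered pixels are aligned only by chance. Nearly aligned triples overtake pairs at $\alpha=16/3$, and Lemma 3 below shows that larger groups never improve the exponent.

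## 4. Numerical values

For bounded $r_j$, the critical number of observed pixels is $N^{1-1/\theta}$ or $N^{1-1/\theta^*}$, up to logarithms.

| $\alpha$ | $\le4$ | $5$ | $16/3$ | $6$ | $7$ | $8$ | $10$ |
|---|---|---|---|---|---|---|---|
| iso-latitude | $N^{1/2}$ | $N^{2/3}$ | $N^{2/3}$ | $N^{2/3}$ | $N^{3/4}$ | $N^{3/4}$ | $N^{4/5}$ |
| jittered | $N^{1/2}$ | $N^{2/3}$ | $N^{7/10}$ | $N^{5/7}$ | $N^{7/9}$ | $N^{9/11}$ | $N^{13/15}$ |

## 5. Conclusion

Band powers remain estimable when all but a polynomially small fraction of the pixels are lost at random, and Theorem 1 gives the best exponent that any pixelization can achieve. We have not determined the exact logarithmic factors or the rates of convergence. Nor have we found the exponent of the worst pixelization when $\alpha>16/3$. It lies between $\theta^*(\alpha)$ and $\alpha-2$, which differ by at most $1/2$.

## 6. Proofs

We drop the index $j$, take $j$ large, and write $\lesssim$ for inequalities up to constants independent of $j$. Set
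$$\nu=\alpha/2-1,\qquad h=p^{-1/2},\qquad\rho(\xi,\xi')=L\,d(\xi,\xi').$$
Lengths are measured with $\rho$ unless called angular. Pixels then have spacing of order $1$, and observed pixels have typical spacing $h$. The data are multiplied by $L^\nu$, so that the band power is of order $1$ and the noise variances are at most $r$.

Pixels can be discarded at random, so the problem only becomes harder as $p$ decreases.

### 6.1. A general lower bound

For a finite subset $S$ of the punctured unit disc, let
$$\mathcal N(S)=\inf\{\|G\|_{C^{\lceil\alpha/2\rceil}}:\ G(0)=1,\ G|_S=0\},$$
where $G$ ranges over smooth functions on the closed disc.

Let $\mathcal O$ be the set of observed pixels. For $x\in\mathcal O$, let $\rho_1\le\rho_2\le\cdots$ be its distances to the other points of $\mathcal O$, truncated at $h$ (and equal to $h$ when no points remain). Put $k_0=\lceil2\nu\rceil$. Call $R\le h$ *admissible* if $3R\le\rho_{k_0+1}$. Let $S_{x,R}$ consist of the points $z/R$, where $z$ runs over the normal coordinates at $x$ of the other observed pixels with $|z|<R$. Define
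$$A_x=\inf_{R\text{ admissible}}R^{-2\nu}\mathcal N(S_{x,R})^2,\qquad\mathcal I=\sum_{x\in\mathcal O}A_x^2\,\rho_1(x)^{-4}.$$

**Proposition 2.** *If, along a subsequence, $N^{-3/4}\le p\lesssim N^{-1/\alpha}$ and $\mathbf E\mathcal I\lesssim1$, then estimation is impossible.*

*Proof.* We may assume that there is no noise. Let $\Sigma$ be the covariance matrix of the data given $\mathcal O$, under any regular spectrum.

*Step 1: $\Sigma\succeq cI$ with high probability.* Let $\mathcal G$ be the event that every $x\in\mathcal O$ has at most $k_1$ other observed pixels within distance $h^{1/2}$. Its complement has probability at most $N(c/h)^{k_1+1}$, which tends to $0$ for a large fixed $k_1$. We work on $\mathcal G$.

Let $\Psi$ be a kernel as in Proposition 1, with $\phi\ge0$ supported in $(0,1)$, normalized by $\Psi(x,x)=1$. Put
$$f_x(\xi)=\Psi(x,\xi)\prod_{y\in\mathcal O:\ 0<\rho(x,y)\le h^{1/2}}\frac{1-\xi\cdot y}{1-x\cdot y}.$$
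Each factor in the product is $\lesssim(1+\rho(x,\xi))^2$. So $f_x$ has degree at most $L$ and $|f_x(\xi)|\lesssim(1+\rho(x,\xi))^{-4}$.

By Schur's test, the matrix $(f_x(y))_{x,y\in\mathcal O}$ is $I+O(1/h)$ in operator norm, and $f=\sum a_xf_x$ satisfies $\|f\|_{\mathbb L^2}\lesssim|a|/L$. Since $L^{2\nu}C_\ell\gtrsim L^{-2}$ for $\ell\le L$,
$$|a|^2\lesssim\sum_ya_yf(y)\le\|f\|_{\mathbb L^2}\Big(\sum_{\ell\le L}\sum_{x,y}a_xa_yZ_\ell(x\cdot y)\Big)^{1/2}\lesssim|a|\,(a^T\Sigma a)^{1/2}.$$

*Step 2: $\Sigma^{-1}\preceq c\,\mathrm{diag}(A_x)$.* Let $\Sigma_\infty$ be the covariance matrix for the spectrum $L^{2\nu}(1+\ell)^{-\alpha}$, without the low-pass filter. The degrees $\ell\le L$ contribute at most $2\Sigma$. The block $2^iL<\ell\le2^{i+1}L$ is dominated by a kernel with a smooth multiplier. By Proposition 1 and Schur's test, it contributes at most $c\,2^{-2\nu i}I$. Step 1 therefore gives $\Sigma_\infty\preceq c\Sigma$.

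Now $a^T\Sigma_\infty^{-1}a$ is the minimum of $L^{-2\nu}\|u\|^2_{H^{\alpha/2}}$ over the functions $u$ equal to $a$ on $\mathcal O$. For each $x$, choose $R_x$ and $G$ that attain $A_x$ up to a factor $2$. Multiply $G$ by a fixed smooth cutoff, equal to $1$ at $0$, and transplant it to the ball of radius $R_x$ around $x$. The resulting function $u_x$ equals $1$ at $x$ and vanishes on the rest of $\mathcal O$. By scaling, $L^{-2\nu}\|u_x\|^2_{H^{\alpha/2}}\lesssim A_x$.

A point lies in at most $k_0+1$ of the supports. Indeed, if $R_x$ is the largest radius concerned, all their centers are within $2R_x$ of $x$. In local charts the squared Sobolev norm is an integral of squared derivatives, plus, for fractional order, a double integral of their squared differences. Each integrand involves at most $2k_0+2$ of the $u_x$. Hence
$$\Big\|\sum a_xu_x\Big\|_{H^{\alpha/2}}^2\lesssim\sum a_x^2\|u_x\|_{H^{\alpha/2}}^2,$$
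which proves the claim.

*Step 3: the alternatives.* Take nonzero smooth $\phi_1,\phi_2\ge0$ supported in $(0,1)$, with $\phi_1\mathbf b\not\equiv0$ and $\phi_2\mathbf b\equiv0$. Let $\phi^{(j)}=\phi_1-c_j'\phi_2$ and
$$F_{xy}=L^{2\nu}\sum_\ell(1+\ell)^{-\alpha}\phi^{(j)}(\ell/L)Z_\ell(x\cdot y),$$
where the bounded sequence $c_j'$ is chosen to make $F_{xx}=0$. Proposition 1 gives $|F_{xy}|\lesssim\rho(x,y)^{-3}$, so $\sum_yF_{xy}^2\lesssim\rho_1(x)^{-4}$. The quantity $\mathrm{tr}(QFQF)$ increases with $Q\succeq0$. Thus, on $\mathcal G$,
$$\mathrm{tr}\big((\Sigma^{-1}F)^2\big)\lesssim\sum_{x,y}A_xA_yF_{xy}^2\le\sum_{x,y}A_x^2F_{xy}^2\lesssim\mathcal I.\tag2$$

Extract a further subsequence $(j_i)$ such that the functions $\phi^{(j_i)}(\cdot/L_{j_i})$ have disjoint supports. For $e\in\{0,1\}^{\mathbb N}$ and a small fixed $\varepsilon$, the function
$$g_e=1+\varepsilon\sum_ie_i\,\phi^{(j_i)}(\cdot/L_{j_i})$$
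defines a regular spectrum. Flipping $e_i$ changes the normalized band power at scale $j_i$ by $\asymp\varepsilon$, and changes $\Sigma$ by $\pm\varepsilon F$.

The law of $\mathcal O$ does not depend on $e$. With probability at least $1/2$, the event $\mathcal G$ holds and $\mathcal I\lesssim1$. By (2), the conditional Kullback–Leibler divergence is then $O(\varepsilon^2)$. For small $\varepsilon$, Pinsker's inequality bounds the total variation distance between the two laws of the data by $3/4$. So at least one of the two risks $\mathcal E_{j_i}$ exceeds a constant $c>0$.

The set $\{e:\mathcal E_{j_i}>c\}$ thus has uniform probability at least $1/2$ for all large $i$. Some $e$ belongs to infinitely many of these sets. ∎

### 6.2. Proof of the lower bounds in Theorems 1 and 2

Since $2\le\theta\le\theta^*\le\alpha$, we may replace $p$ by $\max(p,N^{-3/4})$ in Theorems 1 i) and 3 i). The bounds on $p$ in Proposition 2 then hold along the relevant subsequence.

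Condition on a pixel $x$ being observed. Below, $a$ and the $a_i$ range over the numbers $h2^{-n}\gtrsim1$, $n\ge0$. A union bound gives
$$\mathbf P(\rho_1\le a_1,\dots,\rho_k\le a_k)\lesssim\prod_{i\le k}pa_i^2.\tag3$$
Truncation causes no difficulty, because $ph^2=1$.

If $\nu\le1$, the choice $R=\rho_1/3$ gives $A_x\lesssim1$. Also $\mathbf E\rho_1^{-4}\lesssim\sum_apa^{-2}\lesssim p$. Hence $\mathbf E\mathcal I\lesssim Np^2$.

If $\nu>1$, write $\nu=k+f$ with $k=\lfloor\nu\rfloor$. Take $R=\rho_{k+1}/3$ and $G(w)=\prod_{z\in S_{x,R}}(1-w\cdot z/|z|^2)$. Then
$$A_x\lesssim(\rho_1\cdots\rho_k)^{-2}\rho_{k+1}^{-2f}.\tag4$$
By (3),
$$\mathbf EA_x^2\lesssim\Big(\sum_apa^{-2}\Big)^k\sum_apa^{2-4f}\lesssim p^{k+\min(2f,1)}=p^{\theta-1},$$
with an extra factor $\log h$ when $f=1/2$. Multiplying by $Np$ proves Theorem 1 i).

For Theorem 2, note that $\theta=\max(2,\alpha-2)$ when $\alpha<5$. If (1) fails and Theorem 1 i) does not apply, then $r\ge1$ and $Np^2/r^2\lesssim1$ along a subsequence. The covariance matrix of the noisy data satisfies $\Sigma\succeq crI$. Hence
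$$\mathrm{tr}\big((\Sigma^{-1}F)^2\big)\lesssim r^{-2}\sum_{x\ne y}F_{xy}^2,$$
and the right side has mean $\lesssim Np^2/r^2$. Step 3 applies with this bound in place of (2). ∎

### 6.3. An integral estimate

**Lemma 3.** *Fix $k\ge0$. For $0<\epsilon\le1/2$, let $\Omega_\epsilon$ be the set of $k$-tuples in the unit disc for which $0,z_1,\dots,z_k$ are $\epsilon$-separated. With a constant depending only on $k$ and $\alpha$,*
$$\int_{\Omega_\epsilon}\mathcal N(\{z_1,\dots,z_k\})^4\,dz_1\cdots dz_k\lesssim\epsilon^{-3}\log^{2k}(1/\epsilon).$$

*Proof.* Among $\binom{k+1}2+1$ equally spaced directions, one is far from orthogonal to all differences of the points. After splitting the integral, rotating and rescaling, we may write $z=(t_z,s_z)$ and assume that all points lie in $|z|\le1/2$, with
$$|t_z-t_{z'}|\gtrsim\max(\epsilon,|s_z-s_{z'}|)\qquad(z\ne z').\tag5$$
Below, $S$ is any subset of $\{0,z_1,\dots,z_k\}$, and $x$ is any other point of that set.

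Let $\mathcal H$ be the Hilbert space of row vectors $f=(f_0,f_1)$ of functions in the Hardy space $H^2$ of the complex unit disc, with real Taylor coefficients. Put $\mathbf n(z)=(1,s_z)^T$ and $f[z]=f(t_z)\mathbf n(z)$. Each derivative of $z\mapsto f[z]$ on $|z|\le1/2$ is $O(\|f\|)$. Define
$$\Lambda(x|S)=\sup\{f[x]:\|f\|\le1,\ f[z]=0\text{ for }z\in S\},$$
$$\omega(x|S)=\prod_{z\in S}|t_x-t_z|,\qquad\gamma(x|S)=\frac{\Lambda(x|S)^2}{\omega(x|S)},\qquad\underline\Lambda(S)=\min_{z\in S}\Lambda(z|S\setminus z),$$
with $\underline\Lambda(\emptyset)=1$. It suffices to bound the integral of $\Lambda(0|z_1,\dots,z_k)^{-4}$.

Define $\Gamma(\emptyset)=1$ and $\Gamma(S\cup x)=\Gamma(S)\gamma(x|S)$. This does not depend on the order of the points, since it is the Gram determinant of the evaluation functionals divided by the absolute value of a Vandermonde determinant. Note also that $\underline\Lambda\lesssim1$, and that bounded data on $S$ have an interpolant of norm $\lesssim1/\underline\Lambda(S)$.

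*Step 1: factorization.* We use Blaschke–Potapov products [15]. Start from $M_\emptyset=I$ and, adding the points in any order, set
$$M_{S\cup x}(t)=\Big(I-Q+\frac{t-t_x}{1-t_xt}\,Q\Big)M_S(t),$$
where $Q$ is the orthogonal projection onto $M_S(t_x)\mathbf n(x)$. These matrices are unitary on $|t|=1$. By induction, $g\mapsto gM_S$ is an isometry of $\mathcal H$ onto the subspace of elements vanishing on $S$. Therefore
$$\Lambda(x|S)=\frac{|M_S(t_x)\mathbf n(x)|}{\sqrt{1-t_x^2}},\qquad|\det M_S(t_x)|\asymp\omega(x|S).\tag6$$

If $f=gM_S$ also vanishes at $x$, then $g(t_x)=f_1(t_x)(-s_x,1)M_S(t_x)^{-1}$. For an invertible $2\times2$ matrix, $|(-s_x,1)M^{-1}|=|M\mathbf n(x)|/|\det M|$. Since $|g(t_x)|\lesssim\|f\|$, we obtain
$$\frac{f_1(t_x)^2}{\omega(x|S)}\lesssim\frac{\|f\|^2}{\gamma(x|S)}\qquad\text{whenever $f$ vanishes on }S\cup x.\tag7$$
The two sides are comparable when $g$ is a constant unit vector orthogonal to $M_S(t_x)\mathbf n(x)$.

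*Step 2: two comparisons.* We claim that
$$\underline\Lambda(S)\lesssim\epsilon^{-1}\underline\Lambda(S\cup x),\qquad\Gamma(S)\lesssim\underline\Lambda(S).\tag8$$
Bounded data $(y_z)$ on $S\cup x$ are interpolated by $(y_x,0)+(t-t_x)f^*$, where $f^*$ interpolates $(y_z-y_x)/(t_z-t_x)$ on $S$. This gives the first inequality.

Next let $f^*$ interpolate the slopes $(s_z-s_x)/(t_z-t_x)$, which are bounded by (5). Then $f=(-s_x,1)-(t-t_x)f^*$ vanishes on $S\cup x$, with $f_1(t_x)=1$ and $\|f\|\lesssim1/\underline\Lambda(S)$. So (7) yields $\underline\Lambda(S)\Lambda(x|S)\lesssim\omega(x|S)$. If the second inequality in (8) holds for $S$, it follows that $\Gamma(S\cup x)\lesssim\Lambda(x|S)$. Taking for $x$ the point that attains $\underline\Lambda(S\cup x)$ proves that inequality by induction on the number of points.

*Step 3: the main inequality.* Let $T=S\cup x$, and take $f$ of norm $1$ for which the two sides of (7) are comparable. The divided difference of $f_1^2$ at the abscissae of $T$ is bounded:
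$$\sum_{z\in T}\pm\frac{f_1(t_z)^2}{\omega(z|T\setminus z)}=O(1).$$
The term $z=x$ has size $\asymp1/\gamma(x|S)$. For $z\in S$, apply (7) to the pair $(z,S\setminus z)$, and use $\omega(z|T\setminus z)\gtrsim\epsilon\,\omega(z|S\setminus z)$. This gives
$$\frac1{\gamma(x|S)}\lesssim1+\epsilon^{-1}\sum_{z\in S}\frac1{\gamma(z|S\setminus z)}.$$
Multiply by $\Gamma(S)$ and apply (8):
$$\frac{\Gamma(S)}{\gamma(x|S)}\lesssim\Gamma(S)+\epsilon^{-1}\sum_{z\in S}\Gamma(S\setminus z)\lesssim\epsilon^{-3}\underline\Lambda(T).$$
As $\underline\Lambda(T)\le\Lambda(x|S)$, we conclude that
$$\Gamma(S)\lesssim\epsilon^{-3}\Lambda(x|S)^3/\omega(x|S).\tag9$$

*Step 4: integration.* Write $z_i=(t_i,s_i)$, $S_i=\{z_1,\dots,z_i\}$ and $M_i=M_{S_i}$. Fix $t_1,\dots,t_k$. Let $\varphi_i\in\mathbb R/\pi\mathbb Z$ be the angle from $M_{i-1}(0)\mathbf n(0)$ to $M_{i-1}(t_i)\mathbf n(z_i)$. The recursion for $M_i$ gives
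$$\Lambda(0|S_k)^2=\prod_i(\sin^2\varphi_i+t_i^2\cos^2\varphi_i).$$
The map $(s_i)\mapsto(\varphi_i)$ is triangular and injective. By (6),
$$\Big|\frac{\partial\varphi_i}{\partial s_i}\Big|=\frac{|\det M_{i-1}(t_i)|}{|M_{i-1}(t_i)\mathbf n(z_i)|^2}\asymp\frac1{\gamma(z_i|S_{i-1})},$$
so $ds\asymp\Gamma(S_k)\,d\varphi$. On the region (5), inequality (9) now gives
$$\int\frac{ds}{\Lambda(0|S_k)^4}\lesssim\epsilon^{-3}\prod_i\frac1{|t_i|}\int_0^\pi\frac{d\varphi}{(\sin^2\varphi+t_i^2\cos^2\varphi)^{1/2}}\lesssim\epsilon^{-3}\prod_i\frac{\log(1/|t_i|)}{|t_i|}.$$
Integrating over $\epsilon\lesssim|t_i|\le1/2$ finishes the proof. ∎

### 6.4. Proof of Theorem 3 i)

Condition on an observed pixel $x$ and its position. The other pixels are independent and uniform on disjoint caps. In normal coordinates within distance $h$ of $x$, the $k$-th factorial moment density of the observed ones is therefore $\lesssim p^k$. The case $\nu\le1$ is covered by Section 6.2.

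*The case $1<\nu<2$.* By (4), $A_x\lesssim\rho_1^{-2}\rho_2^{2-2\nu}$. If $\rho_2<\rho_3/3$, let $\varphi$ be the angle at $x$ between its two nearest observed neighbors. The line through them is at distance at least $\rho_1|\sin\varphi|/2$ from $x$. Taking $R=\rho_3/3$ and an affine $G$ vanishing on that line gives $A_x\lesssim\rho_1^{-2}\rho_3^{2-2\nu}\sin^{-2}\varphi$. Together,
$$A_x^2\lesssim\rho_1^{-4}\rho_2^{4-4\nu}\min\Big\{1,\frac{(\rho_2/\rho_3)^{4\nu-4}}{\sin^4\varphi}\Big\}.$$
The integral of the minimum over $\varphi$ is $\lesssim(\rho_2/\rho_3)^{\nu-1}$. When $\rho_2\ge\rho_3/3$ this factor is of order $1$, so (4) alone suffices. Summing over dyadic ranges,
$$\mathbf EA_x^2\lesssim p^3\sum_{a_1\le a_2\le a_3}a_1^{-2}a_2^{5-3\nu}a_3^{3-\nu}\lesssim p^3h^{3-\nu+(5-3\nu)_+}\log h=p^{\theta^*-1}\log h.$$

*The case $\nu\ge2$.* On the event $a/2<\rho_{k_0+1}\le a$, take $R=a/6$. Some number $k\le k_0$ of other observed pixels lie within distance $R$. If $a<h$, a further $k_0+1-k$ lie within distance $a$. Lemma 3 with $\epsilon\asymp1/a$ gives
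$$\mathbf EA_x^2\lesssim\sum_a(pa^2)^{k_0+1}a^{3-4\nu}\log^{2k_0}h\lesssim h^{3-4\nu}\log^{2k_0}h=p^{\theta^*-1}\log^{2k_0}h.$$

In all cases $\mathbf E\mathcal I\lesssim Np^{\theta^*}(\log N)^{2\alpha}$, and Proposition 2 applies. By Fatou's lemma, the conditional mean of $\mathcal I$ given the pixel positions almost surely has a finite lower limit along the same subsequence. This proves the statement for fixed realizations. ∎

### 6.5. A general estimator

Let $v_i=h^{2(\nu-i)}$ if $i<\nu$, $v_i=\log 2h$ if $i=\nu$, and $v_i=1$ if $i>\nu$. Each upper bound will follow from a condition of the form
$$\frac{N\kappa\,p^{q+1}}{(v_q+r)^2}\to\infty,\tag{10}$$
where $1\le q\le m:=\lceil\nu\rceil+1$, and $\kappa=1$ or $\kappa=(v_2/v_1)^{1/2}\lesssim1$. Replacing $p_j$ by $\min(p_j,\varepsilon_j)$, with $\varepsilon_j\to0$ slowly enough, preserves (10). We may thus assume that $h\to\infty$ and $h/L\to0$.

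From now on $X=\sum_{\ell\le2L}X_\ell$ denotes the normalized low-passed field, split into its independent harmonic components. With $u_\ell=(\ell+1)/L$,
$$D_\ell:=\mathbf{Var}\,X_\ell(\xi)\lesssim L^{-1}u_\ell^{-2\nu-1}.$$
The target is $C=\sum\mathbf b(\ell/L)^2D_\ell\asymp1$.

*Cells.* Around a point of latitude $\vartheta_0$ and longitude $\varphi_0$, use the chart that sends $z=(t,s)$ to latitude $\vartheta=\vartheta_0+s/L$ and longitude $\varphi_0+t/(L\cos\vartheta)$. A *cell* is the image of $|z|\le4h$. Choose $n_c\asymp Np$ disjoint cells in the belt $|\vartheta|\le1/2$.

Each chart preserves area and distorts lengths by a factor $1+o(1)$. It turns circles of latitude into horizontal lines parametrized by arc length. Bernstein's inequality, applied to the covariance $D_\ell P_\ell(\xi\cdot\xi')$, shows that chart derivatives of order $i$ of $X_\ell$ have variance $\lesssim D_\ell u_\ell^{2i}$.

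*Removing the trend.* Fix a set of points in $2<|z|<3$ that is unisolvent for polynomials of degree at most $m$. Surround them by small discs, such that interpolation remains uniformly stable for nodes in the doubled discs. Dilate the discs by $h$.

Let $\mathcal A$ be the event that each disc contains an observed pixel, judged by nominal positions in the jittered case. Then $\mathbf P(\mathcal A)\gtrsim1$. On $\mathcal A$, let $\Pi$ denote polynomial interpolation at the first observed pixel of each disc. Given these nodes, for $|z|\le h$ and $i\le m$,
$$\mathbf E|\nabla^i(X-\Pi X)(z)|^2\lesssim\sum_{u_\ell\le1/h}D_\ell(u_\ell h)^{2m+2}h^{-2i}+\sum_{u_\ell>1/h}D_\ell u_\ell^{2i}\lesssim v_i.\tag{11}$$
The first sum comes from subtracting the Taylor polynomial of $X_\ell$, which $\Pi$ reproduces.

*Filters.* A *filter* is a functional $\mu G=\sum_i\mu_iG(z_i)$ together with a real weight $\chi$. It has at most $K$ nodes, lying in $|z|\le h$ and within distance $K$ of each other, and $|\mu_i|,|\chi|\le K$. We use random filters whose law is fixed in advance, and write $\mathbf E'$ for expectation under that law.

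Let $\mathfrak m$ be the mean counting measure of ordered $(q+1)$-tuples of distinct pixels, observed or not. We require the following, uniformly over cells.

- **(F1)** $\mu$ annihilates polynomials of degree at most $m$.
- **(F2)** $|\mathbf E'[\chi\,\mathbf{Var}(\mu X)]-C|\le c(\eta+o(1))$, with $c$ independent of $\eta$.
- **(F3)** $(\mu G)^2=\sum_Iw_I(d_IG)^2$ for all $G$. Here $|I|=q+1$, the functional $d_I$ involves only the nodes $z_I=(z_i)_{i\in I}$, all coefficients are bounded by $K$, and $\mathbf{Var}\,d_I(X-\Pi X)\lesssim v_q$.
- **(F4)** The law of $z_I$, restricted to the filters in which $I$ occurs, has a density $f_I\le K/(\kappa h^2)$ with respect to $\mathfrak m$.

By Taylor's formula, (F1) implies $\mathbf{Var}(\mu X_\ell)\lesssim D_\ell u_\ell^{2m+2}$. Hence, for fixed $\beta>0$,
$$\sum_{\ell\le\beta L}\mathbf{Var}(\mu X_\ell)\lesssim\beta^{2m+2-2\nu}.\tag{12}$$
Implied constants may now depend on $K$. In our constructions the filters do not depend on the spectrum, and the error bounds depend on it only through a constant factor determined by $c_1$. We include this uniformity in the requirements.

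**Proposition 4.** *Suppose that for every $\eta>0$ there is a $K$ such that every cell carries a random filter satisfying (F1)–(F4). If (10) holds, estimation is possible.*

*Proof.* We use inverse-probability weighting [8]. For a tuple $\mathbf z$ of observed pixels, let $y=(Y-\Pi Y)(\mathbf z)$, and let $\sigma_i^2$ be their noise variances. Put
$$H_I(\mathbf z)=\mathbf E'\Big[\chi w_I\Big\{(d_Iy)^2-\sum_id_{I,i}^2\sigma_i^2\Big\}\,\Big|\,z_I=\mathbf z\Big],$$
$$T=\frac{\mathbf 1_{\mathcal A}}{\mathbf P(\mathcal A)\,p^{q+1}}\sum_I\ \sum_{\mathbf z\text{ observed}}f_I(\mathbf z)H_I(\mathbf z).$$
Let $\widehat C$ be the average of $T$ over the cells.

Condition on $X$ and on all variables attached to the pixels in the interpolation discs. Averaging over the remaining variables, (F3) and (F4) turn the double sum into $p^{q+1}\mathbf E'[\chi(\mu(X-\Pi Y))^2]$. By (F1),
$$\mathbf E[T|X]=\overline T:=\mathbf E'[\chi(\mu X)^2].$$
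The bias is therefore bounded by (F2).

The $\overline T$ have bounded variance. For two cells, their covariance is $2\mathbf E'[\chi\tilde\chi\,\mathbf{Cov}(\mu X,\tilde\mu X)^2]$, the two filters being drawn independently. If the angular distance between the cells stays away from $0$ and $\pi$, this tends to zero uniformly. Indeed, (12) controls the degrees $\ell\le\beta L$, and the bound $|P_\ell(\cos\psi)|\le(\ell\sin\psi)^{-1/2}$ [18, Theorem 7.3.3] controls the others. The excluded pairs of cells form an arbitrarily small proportion. So $\mathbf{Var}\,\mathbf E[\widehat C|X]\to0$.

Given the positions and the mask, (F3) and Gaussianity give $\mathbf EH_I(\mathbf z)^2\lesssim(v_q+r)^2$. Let $B_I=p^{-q-1}\sum_{\mathbf z\text{ observed}}f_I(\mathbf z)$, so that $\mathbf EB_I\le1$. Disjoint tuples are independent, and each tuple meets a bounded number of tuples of diameter at most $K$. Hence
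$$\mathbf EB_I^2\lesssim1+p^{-q-1}\sup f_I\lesssim(\kappa p^q)^{-1}.$$
Minkowski's inequality yields $\mathbf ET^2\lesssim(v_q+r)^2/(\kappa p^q)$. The cells are independent given $X$, so
$$\mathbf E\,\mathbf{Var}(\widehat C|X)\lesssim\frac{(v_q+r)^2}{n_c\,\kappa p^q}\to0$$
by (10). Finally, let $\eta=\eta_j$ tend to $0$ slowly enough. ∎

### 6.6. End of proof of Theorem 2

Take $q=\kappa=1$, so that the hypotheses give (10). Replace $\mathbf b$ by a smooth function within $\eta$ of it, supported in a fixed compact subset of $(0,1]$. This changes $C$ by $O(\eta)$.

Choose $x$ uniformly among the $\asymp h^2$ pixels in $|z|\le h/2$, and consider the needlet weights
$$\mu_k^0=\lambda_k\sum_\ell\mathbf b(\ell/L)Z_\ell(x\cdot\xi_k).$$
They decay faster than any power of $\rho(x,\xi_k)$. By cubature, $\mu^0X_\ell=\mathbf b(\ell/L)X_\ell(x)$, and $\mu^0$ annihilates spherical polynomials of degree at most $m$.

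Truncate $\mu^0$ at a large fixed distance $R_0$. Within that distance, the chart coordinates centered at $x$ agree up to $o(1)$ with linear functions of $\xi\in\mathbb R^3$ that are $O(\rho(x,\xi))$ on the whole sphere. The moments of degree at most $m$ of the truncated weights are therefore $O(1/R_0)$ for large $j$.

By the covering property, there is a stable unisolvent set of pixels within a fixed distance of $x$. Cancel the moments by adding weights of size $O(1/R_0)$ on that set. This defines $\mu$, which satisfies (F1). Take $\chi=1$.

With constants independent of $R_0$, we have $\sum|\mu_k-\mu_k^0|\lesssim1/R_0$ and $\sum|\mu_k|\rho(x,\xi_k)^{m+1}\lesssim1$. Consequently
$$|\mathbf{Var}(\mu X_\ell)-\mathbf b(\ell/L)^2D_\ell|\lesssim D_\ell\min(R_0^{-1},u_\ell^{2m+2}),$$
and (F2) holds for large $R_0$. Since $\sum\mu_i=0$,
$$(\mu G)^2=-\sum_{i<i'}\mu_i\mu_{i'}\big(G(z_i)-G(z_{i'})\big)^2,$$
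and (11) gives (F3). A pair of nodes determines $x$ up to boundedly many choices, which gives (F4). ∎

### 6.7. End of proof of Theorems 1 and 3

Both remaining constructions use nodes $z_i=\zeta(\tau_i)$ on a curve $\zeta$, where $\tau_0<\dots<\tau_n$ are bounded and uniformly separated, and $n\geq q$. The filter $\mu G$ is the $n$-th divided difference of $G\circ\zeta$. We first record two facts about such filters.

*Decomposition.* Let $d_I$ be the divided difference on the nodes indexed by $I$, and $d_a=d_{\{a,\dots,a+q\}}$ for $0\le a\le n-q$. Then $\mu$ is a linear combination of the $d_a$.

For $a\le a'$ and $I=\{a,\dots,a+q-1,a'+q\}$, the functional $d_I$ is a combination of $d_a,\dots,d_{a'}$. Its two extreme coefficients are nonzero, because $d_I$ gives nonzero weight to its first and last nodes. By induction on $a'-a$, the squares $d_I^2$ form a basis of the quadratic forms in the $d_a$. This yields the identity in (F3), with coefficients continuous in $\tau$ and hence bounded.

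*Response.* Suppose that $|z_i-z_{i'}|=|\tau_i-\tau_{i'}|+o(1)$. The Mehler–Heine formula [18, Theorem 8.1.1] states that $P_\ell(\cos(y/\ell))\to J_0(y)$ locally uniformly. So for $\beta L\le\ell\le2L$, $\mathbf{Var}(\mu X_\ell)=D_\ell(\Phi_\tau(\ell/L)+o(1))$, where
$$\Phi_\tau(u)=\frac1\pi\int_0^\pi\Big|\sum_a\mu_ae^{\mathrm iu\tau_a\cos\varphi}\Big|^2d\varphi .$$
In view of (12), condition (F2) follows if
$$|\mathbf E'[\chi\Phi_\tau(u)]-\mathbf b(u)^2|\le\eta\,u^{2m+2}\qquad(0\le u\le2).\tag{13}$$

**Iso-latitude pixelizations.** Take $\kappa=1$ and $q=k-1$, where $k$ attains the minimum defining $\theta$. The hypothesis of Theorem 1 ii) then gives (10).

Choose a pixel uniformly in $|z|\le h/2$, and choose $n$ uniformly in $\{m+1,\dots,n_1\}$, with $n_1$ fixed below. The nodes are this pixel and the next $n$ on its circle of latitude. Thus $\zeta$ is a straight line and $\tau_i=i\Delta$, with $1\lesssim\Delta\le\pi/2$. Conditions (F1) and (F4) are immediate, and (11) gives the variance bound in (F3).

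Up to a positive constant, $\Phi_\tau(u)$ is the average over $\varphi$ of $y(u\cos\varphi)^n$, where $y(w)=\sin^2(w\Delta/2)$. By Weierstrass' theorem, $\mathbf b^2$ is within $\frac\eta3u^{2m+2}$ of an even polynomial divisible by $u^{2m+2}$. Such a polynomial is the average over $\varphi$ of $V(u\cos\varphi)$, for another polynomial $V$ of the same kind.

The function $y$ is strictly increasing on $[0,2]$, with $y(w)\asymp w^2$. So $V/y^{m+1}$ is a continuous function of $y$, and $V$ is within $\frac\eta3w^{2m+2}$ of a combination of $y^{m+1},\dots,y^{n_1}$. This defines $\chi$ as a function of $n$ and $\Delta$, and proves (13). The same coefficients serve for nearby $\Delta$, so $n_1$ and $\chi$ are bounded by compactness. Theorem 1 ii) follows.

**Jittered pixelizations.** For $\alpha\le16/3$, apply Theorem 2 conditionally on the positions. Its bounds are uniform over pixelizations with given constants.

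For $\alpha>16/3$, take $q=2$, $n=2m+1$ and $\kappa=(v_2/v_1)^{1/2}\to0$. Then $\kappa p^3/v_2^2\gtrsim p^{\theta^*}/\log^2N$, so (10) holds.

Choose uniformly one of $\asymp h^2$ disjoint discs of a large fixed radius $R_0$ in $|z|\le h/2$. It contains $\gtrsim R_0^2$ nominal positions and is covered by $O(R_0)$ horizontal strips of width $\delta/4$. One strip therefore contains $n+1$ of these positions. Their abscissae differ by at least $3\delta$. Move the origin to a point of the axis of that strip within $R_0$ of the center of the disc, and round the abscissae to multiples $\tau_i^*$ of $\delta/8$.

Independently, draw each $\tau_i$ uniformly within $\delta/8$ of $\tau_i^*$, and draw $a_0,a_1,a_2$ uniformly in $[-c,c]$. Set
$$\zeta(\tau)=(t,\ a_0+a_1t+\kappa a_2t^2),\qquad t=\tau/\sqrt{1+a_1^2}.$$
If $c$ is small enough, each node lies in the cap of the corresponding pixel. Also $|z_i-z_{i'}|=|\tau_i-\tau_{i'}|+O(\kappa)$.

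Condition (F1) holds because $n>2m$. By the chain rule and (11), a second divided difference of $(X-\Pi X)\circ\zeta$ has variance $\lesssim v_2+\kappa^2v_1\lesssim v_2$. This gives (F3).

For three nodes, the abscissae and $(a_0,a_1,a_2)$ have a bounded joint density. Given the abscissae, the map from $(a_0,a_1,a_2)$ to the three ordinates has Jacobian $\asymp\kappa$. The measure $\mathfrak m$ has density $\asymp1$ on products of distinct caps. Together with the choice of the disc, this gives (F4).

It remains to choose a bounded weight $\chi(\tau)$ satisfying (13), for each of the finitely many possible $\tau^*$. It suffices to show that the functions $\mathbf E'[\chi(\tau)u^{-2n}\Phi_\tau(u)\mid\tau^*]$ are dense in $C[0,2]$. Suppose that a signed measure $\varpi$ annihilates all of them. Then
$$\int u^{-2n}\Phi_\tau(u)\,d\varpi(u)=0$$
for $\tau$ in an open box. By the Hermite–Genocchi formula, the left side is an entire function of $\tau$, so it vanishes identically. At $\tau_i=i\Delta$, the integrand is a constant multiple of
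$$\int_0^\pi\cos^{2n}\varphi\,\Big(\frac{\sin(u\Delta\cos\varphi/2)}{u\Delta\cos\varphi/2}\Big)^{2n}d\varphi .$$
This is a power series in $(u\Delta)^2$ with no zero coefficient, since $(\sinh y/y)^{2n}$ has positive coefficients in $y^2$. Hence all even moments of $\varpi$ vanish, and $\varpi=0$. The Hahn–Banach theorem gives density, and Proposition 4 completes the proof of Theorem 3 ii). ∎
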